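\documentclass{elsarticle}

\newcommand{\short}{\mbox{Short}}
\newcommand{\cut}{\mbox{Cut}}
\newcommand{\m}{\setminus}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{The cost of playing a Shannon game on a simpler board}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Shannon game can be transferred to another graph if each vertex is allowed
several copies, all coloured by one move. We require every complete colouring
to keep its winner. Any game on $n$ vertices can be transferred in this way to a
Hex board of size $n^{O(\log n)}$. We construct games of maximum degree three
for which size $n^{\Omega(\log n)}$ is needed merely to lower the genus to
$n^{1-\epsilon}$, or to exclude a clique minor of order $n^{1/2-\epsilon}$, for
any fixed $\epsilon>0$. The exponents $1$ and $1/2$ are best possible. This
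extends the Karchmer--Wigderson lower bound for connectivity from monotone
formulas to monotone networks that exclude a clique minor of that order.
\end{abstract}

\maketitle

\section{Introduction}

The {\em Shannon game} is a contest on a graph with two terminals. \short\
claims vertices in order to join the terminals, and \cut\ claims vertices in
order to separate them. The best known instance is Hex \cite{HvR}, whose planar
board has a useful extra property: the task of \cut\ is also to join a pair of
terminals. Steane \cite[section 3]{Steane} asked whether a general Shannon game
can be analysed in the same manner. He suggested that this can be done for planar
graphs with the terminals on the outside, and for graphs obtained from them by
shorting, and left the case of other graphs open.

If one may only attach two new terminals to the given graph, the two-paths theorem
shows that the game must be planar up to dead vertices and edges (see the
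appendix). The question becomes more interesting when a vertex may have several
copies, which are all coloured together. Every game can then be played on a Hex
board, and what matters is the size of the board. One might also hope that a
much smaller board will do if planarity is relaxed, by allowing many handles or by
excluding only some large minor.

In this paper we show that, in the worst case, such a relaxation gains almost
nothing. We construct a game $G_n$ on at most $n$ vertices, of maximum degree three,
such that every board for $G_n$ without a $K_h$ minor ($h\le\sqrt n$) has size at least
\[
2^{c\log^2 (n/h^2)},
\]
where $c>0$ is a constant (theorem \ref{th:main}). Here a board must
give the correct winner for every complete colouring. The graph $G_n$ is a board
for itself, of genus at most $n$ and with no clique minor of order $2\sqrt n$.
Lowering either quantity by a fixed power of $n$ forces size
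$n^{\Omega(\log n)}$, and size $n^{O(\log n)}$ already suffices for a Hex board.
The same lower bound holds for Shannon's game on the edges of any large bounded-degree
expander, with suitably chosen terminals (theorem \ref{th:expander}).

The closest earlier work is in monotone complexity. A board is essentially a
monotone nondeterministic branching program, and a series-parallel board is a
monotone formula. Karchmer and Wigderson \cite{KW} proved that monotone formulas
for connectivity have size $n^{\Omega(\log n)}$. Grigni and Sipser \cite{GS}
extended their argument to show that the winning condition of \cut\ has no
monotone nondeterministic branching program of polynomial size. By planar
duality, this already excludes polynomial-size planar boards with the terminals
on a common face, and we do not claim that case as new. Duality is not available
for the boards considered here, which may contain arbitrary graphs on
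$h-1$ vertices. Potechin \cite{Potechin} proved a bound of the same order for
monotone switching networks of any shape that decide {\em directed} connectivity.
In our problem a network of linear size exists, so the whole of the cost comes from
its topology. Among recent studies of generalized Hex, Demer and Selinger \cite{DS}
show that Hex is universal for a class of planar Shannon games, and
Del\'epine {\em et al.} \cite{Delepine} characterize the planar boards on which
no draw can occur.

Sections \ref{s:def} and \ref{s:boards} give the definitions, the upper bound and
the statement of the main theorem. Sections \ref{s:layers}--\ref{s:proof} prove a
lower bound for a layered network, and section \ref{s:cubic} deduces the main
theorem from it.

\section{Game definition} \label{s:def}

Let $G$ be a finite simple graph with terminals $s,t$. The players take turns to
colour an uncoloured non-terminal vertex, \short\ in black and \cut\ in white.
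The terminals count as black. A {\em complete colouring} is any colouring of all
the non-terminal vertices, whether or not it could arise from alternate play. It
is won by \short\ if it contains a black path from $s$ to $t$, and otherwise by
\cut. A vertex or edge is {\em dead} if it affects the winner of no complete
colouring \cite{BHJR,Steane}.

In the {\em switching game} the players colour edges instead, and \short\ needs a
path of black edges. To keep the two games apart, we call the graph of a
switching game a {\em network}, its vertices {\em nodes} and its edges {\em links}.

\subsection{Notation and terminology}

Logarithms are to base 2, except for $\ln$. {\em Genus} means Euler genus. A graph
has a $K_h$ {\em minor} if it contains $h$ disjoint non-empty connected vertex
sets, every two of which are joined by an edge. When some edges are directed,
connectedness of sets, genus and minors refer to the underlying undirected graph.

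A {\em partial assignment} gives values in $\{0,1\}$ to some of a set of
coordinates, which it is said to {\em fix}. Two partial assignments {\em agree}
if they are equal wherever both are defined.

\section{Boards} \label{s:boards}

{\bf Definition} A {\em board} for a Shannon game $G$ is a graph $H$ with two
terminals, in which every non-terminal vertex is labelled `black', `white', or
with a non-terminal vertex of $G$. Each complete colouring of $G$ induces a
colouring of $H$ through the labels, and we require that the two always have the
same winner. The edges of $H$ may be directed, in which case a winning path runs
from the first terminal to the second and respects the directions. The {\em size}
of $H$ is its number of vertices. A board for a switching game is defined in the
same way, with links as labels.

A move on a board consists of choosing a label and colouring every vertex that
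bears it. The game on $H$ then has the same moves and the same results as the game
on $G$. The definition allows dead edges to be added or removed, and it allows
$G$ to be represented by any graph from which it is obtained by shorting. No
relation between the edges of $H$ and those of $G$ is assumed.

{\bf Example} Take a cubic bipartite graph, and join $s$ to all of one
class and $t$ to all of the other. No edge of this game is dead, and its
genus can be proportional to its order. Nevertheless it has a planar board of
linear size, consisting of a separate path $s,a,b,t$ for each edge $ab$ of the
bipartite graph. Thus large genus is not in itself an obstacle.

\begin{theorem} \label{th:hex}
Every Shannon game on $n$ vertices has a board which is a Hex board of side
$n^{O(\log n)}$.
\end{theorem}

Proof: we use the recursion of Savitch \cite{Savitch}. Let $R_0(a,b)$ be the
constant which is true if $a,b$ are equal or adjacent, and put
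\[
R_{k+1}(a,b)=\bigvee_{v}\big(R_k(a,v)\wedge[v\mbox{ is black}]\wedge R_k(v,b)\big).
\]
For black $a,b$, the formula $R_k(a,b)$ says that a black walk of length at most
$2^k$ joins them. It has at most $(3n)^k$ leaves. Hence the winner is given by
the formula $R_{\lceil\log n\rceil}(s,t)$, with $n^{O(\log n)}$ leaves.

Consider parallelogram Hex boards on which \short\ joins the top to the bottom.
Appending a black row or a white column does not change the winner. A leaf is
represented by a single cell. To represent a disjunction, pad the two boards to
equal height and put them side by side with a white column between. To represent
a conjunction, pad them to equal width and stack them with a black row between.
A formula with $N$ leaves gives a board with both sides at most $2N-1$, which can
be padded to a square. $\Box$

Our main result is the following lower bound.

\begin{theorem} \label{th:main}
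There is a constant $c>0$ such that, for every sufficiently large $n$, there is a
Shannon game $G_n$ with at most $n$ vertices and maximum degree three having the
following property. For every positive integer $h\le\sqrt n$, every board for
$G_n$ with no $K_h$ minor has size at least $2^{c\log^2(n/h^2)}$.
\end{theorem}

{\bf Corollary I} Fix $0<\epsilon<1/2$. The smallest board for $G_n$ with no
clique minor of order $\lfloor n^{1/2-\epsilon}\rfloor$ has size
$n^{\Theta(\log n)}$. So does the smallest board of genus at most $n^{1-\epsilon}$.

{\bf Corollary II} The only minor-closed class of graphs that provides
polynomial-size boards for all Shannon games is the class of all graphs.

The upper bounds in corollary I come from theorem \ref{th:hex}. For the second lower bound,
Euler's formula shows that clique minors in a graph of genus $g$ have order
$O(\sqrt{g+1})$. Corollary II holds because any other minor-closed class omits
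some $K_h$.

The exponents in corollary I cannot be raised. A graph of maximum degree three on
at most $n$ vertices has at most $3n/2$ edges, so for large $n$ it has genus at most $n$ and
no $K_h$ minor with $h\ge2\sqrt n$.

\section{Layered networks} \label{s:layers}

Until the end of section \ref{s:proof}, $\ell$ is a power of 4 exceeding a suitable
absolute constant, and $w$ is an integer with $\ell^{80}\le w\le2^\ell$. We put
\[
\theta=\ell^{-10},\qquad \kappa=\ell^{12},\qquad \lambda=\ell^{61},\qquad
d=4\lambda^2 .
\]
No attempt has been made to optimize these exponents.

Marcus, Spielman and Srivastava \cite{MSS} proved that for every $w$ and every
$d\ge3$ there is a $d$-regular bipartite multigraph, with $w$ vertices on each
side, whose non-trivial eigenvalues have absolute value at most $2\sqrt{d-1}$.
Let $M$ be its $w\times w$ biadjacency matrix divided by $d$, and let $\Pi$ be the
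matrix with all entries $1/w$. Then $M$ is doubly stochastic and
$M^r-\Pi=(M-\Pi)^r$, so in the operator norm
\begin{equation}
\|M^r-\Pi\|\le1/\lambda\qquad(r\ge1). \label{e:gap}
\end{equation}

{\bf Definition} The network $\Lambda(\ell,w)$ has terminals $s,t$ and $\ell$
{\em layers} $V_1,\ldots,V_\ell$, each a copy of $\{1,\ldots,w\}$. Nodes
$a\in V_j$ and $b\in V_{j+1}$ are linked when $M_{ab}>0$. Also $s$ is linked to
all of $V_1$, and $t$ to all of $V_\ell$.

This network has at most $\ell dw$ links.

\begin{theorem} \label{th:layers}
If $h^2\ell^{80}\le w\le 2^\ell$, then every board for the switching game on
$\Lambda(\ell,w)$ with no $K_h$ minor has size at least $2^{(\log\ell)^2/8}$.
\end{theorem}

A {\em route} is a path $x=(x_1,\ldots,x_\ell)$ in the network with $x_j\in V_j$. We write
$x_0=s$ and $x_{\ell+1}=t$, and the {\em links of $x$} are $x_jx_{j+1}$ for
$0\le j\le\ell$. Let $\nu$ be the probability distribution on routes in which $x_1$ is
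uniform and successive steps have transition matrix $M$. Part (i) of the next
lemma is the standard estimate for walks on expanders \cite{AKS}.

\begin{lemma} \label{lm:walk}
(i) Let $J$ be a set of layer numbers, and for $j\in J$ let $A_j\subset V_j$ have at most
$w/\lambda$ nodes. Then
$\nu(x_j\in A_j\mbox{ for all }j\in J)\le(2/\lambda)^{|J|}$.\\
(ii) Given $x_1,\ldots,x_{j-1}$, each value of $x_j$ has $\nu$-probability at most
$2/\lambda$.\\
(iii) Every route has $\nu(x)>2^{-\ell^2}$.
\end{lemma}

Proof: (i) Let $J=\{j_1<\cdots<j_r\}$ be non-empty, and let $P_j$ be the coordinate projection
onto $A_j$. The probability equals
\[
w^{-1}{\bf 1}^{\rm T}P_{j_1}M^{j_2-j_1}P_{j_2}\cdots M^{j_r-j_{r-1}}P_{j_r}{\bf 1}.
\]
We have $\|P_j{\bf 1}\|^2\le w/\lambda$ and $\|P_j\Pi P_{j'}\|\le1/\lambda$, so
$\|P_jM^{j'-j}P_{j'}\|\le2/\lambda$ for $j<j'$ by (\ref{e:gap}). The probability is therefore
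at most $\lambda^{-1}(2/\lambda)^{r-1}$.
(ii) By (\ref{e:gap}), $M_{ab}\le1/w+1/\lambda\le2/\lambda$.
(iii) $\nu(x)\ge w^{-1}d^{-\ell}>2^{-\ell^2}$. $\Box$

\section{Random restrictions and separation}

We need two general lemmas. The first says that a set of assignments which is not
extremely small is rarely damaged by fixing a few coordinates at random. Its
proof is a standard entropy argument of Shearer's type.

{\bf Definition} A {\em random restriction} of a set of coordinates is a partial
assignment which, independently for each coordinate of the set, gives it the value
0 with probability $\theta/2$, gives it the value 1 with probability $\theta/2$, and
otherwise leaves it free.

\begin{lemma} \label{lm:restrict}
Let $A\subset\{0,1\}^N$ have density $\alpha>0$, and let $\tau$ be a random
restriction of some given subset of the coordinates. The probability that $A$ has density
less than $\alpha/2$ among the extensions of $\tau$ is at most
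$\sqrt{2\theta\ln(1/\alpha)}$.
\end{lemma}

Proof: let $f(\tau)$ be that density divided by $\alpha$, so that
$\mathbb{E}f=1$. Let $y$ be uniform in $A$, write Ent for entropy in natural
units, and put $e_j=\ln2-{\rm Ent}(y_j\mid y_1,\ldots,y_{j-1})$. The $e_j$ are
non-negative and their sum is $\ln(1/\alpha)$. Given the set $R$ of coordinates
fixed by $\tau$, the function $f$ is the density of the law of $y|_R$ relative to
the uniform law. Since conditioning does not increase entropy,
\[
\mathbb{E}[f\ln f\mid R]=|R|\ln2-{\rm Ent}(y|_R)\le\sum_{j\in R}e_j .
\]
Hence $\mathbb{E}[f\ln f]\le\theta\ln(1/\alpha)$. By Pinsker's inequality,
\[
\Pr(f<1/2)\le2\,\mathbb{E}\max(1-f,0)=\mathbb{E}|f-1|\le
\sqrt{2\,\mathbb{E}[f\ln f]},
\]
and the result follows. $\Box$

The second lemma is the only place where the excluded minor is used. Two members
of an indexed family of vertex sets are called {\em neighbours} if they intersect.
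Distances and {\em components} in a family refer to this relation.
Separator theorems for such families are known \cite{Matousek,Lee}. We give a
direct proof of the weighted form that we need, by adapting the method of Alon,
Seymour and Thomas \cite{AST} and of Plotkin, Rao and Smith \cite{PRS}.

\begin{lemma} \label{lm:separate}
Let $\cal D$ be a finite family of non-empty connected vertex sets in a graph with
no $K_h$ minor. Suppose the members have weights $\mu$, each greater than
$2^{-\ell^2}$, with total $W\le1$. Suppose also that the members meeting any
one member (itself included) have total weight at most $p$. Then one can remove
members of total weight at most $W/\ell+3h^2\ell^3p$ so that every component of
the rest has weight at most $W/2$.
\end{lemma}

Proof: put $r=\ell^3$. We maintain the following objects.
\begin{itemize}
\item Disjoint, connected, pairwise adjacent vertex sets $B_1,\ldots,B_q$, each
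contained in a union of at most $h(2r+1)$ members. Necessarily $q<h$. The
subfamily $\cal T$ of members that meet some $B_i$ therefore has weight at most
$h^2(2r+1)p\le3h^2\ell^3p$.
\item A subfamily $\cal Z$, and a component $\cal C$ of
${\cal D}\m({\cal Z}\cup{\cal T})$, such that $\mu({\cal C})>W/2$ and
$\mu({\cal Z})\le(W-\mu({\cal C}))/\ell$.
\end{itemize}
Initially $q=0$ and $\cal Z$ is empty. If no component has weight above $W/2$
there is nothing to prove.

A step begins as follows. Let $C$ be the union of the members of $\cal C$. It is
disjoint from every $B_i$. Call $B_i$ {\em needed} if some member of $\cal D$ contains a path
$Q_i$ which starts in $C$, ends in $B_i$, and has no other vertex in
$B_1\cup\cdots\cup B_q$. Discard the sets that are not needed, renumber the
others, and update $\cal T$. A member of the old $\cal T$ that meets $C$ is connected, so it
contains such a path for some $i$ and stays in $\cal T$. Hence $\cal C$ is still
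a component. There are now two possibilities.

Suppose that $\cal C$ has diameter at most $2r$. Choose $D\in\cal C$. For each $i$
take a chain of at most $2r+1$ successively neighbouring members of $\cal C$,
from $D$ to a member containing the start of $Q_i$. Let $B_{q+1}$ be the union of
$D$, these chains, and the paths $Q_i$ without their last vertices. This set is
connected, and it is disjoint from and adjacent to each $B_i$. It is covered by at most
$1+q(2r+1)\le h(2r+1)$ members. Add it to the list, so that $D$ enters $\cal T$.

Suppose instead that two members of $\cal C$ are at distance greater than $2r$ in $\cal C$.
The balls of radius $r$ about them are disjoint, so one has weight at most $W/2$.
Let ${\cal N}_0\subset\cdots\subset{\cal N}_r$ be the balls in $\cal C$ about that member.
Since $(1+1/\ell)^r\ge2^{\ell^2}$, there is an $a<r$ with
$\mu({\cal N}_{a+1}\m{\cal N}_a)\le\mu({\cal N}_a)/\ell$. Add
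${\cal N}_{a+1}\m{\cal N}_a$ to $\cal Z$. Then ${\cal N}_a$ becomes a component,
of weight at most $W/2$.

In either case we still have $\mu({\cal Z})\le W/\ell$. If no component of
${\cal D}\m({\cal Z}\cup{\cal T})$ now has weight above $W/2$, remove
${\cal Z}\cup{\cal T}$ and stop. Otherwise that component is a proper subfamily of
$\cal C$, and in the second case it is disjoint from ${\cal N}_a$. Taking it as the new
$\cal C$ therefore preserves the inequality for $\mu({\cal Z})$. Since $\cal C$ shrinks at
every step, the process stops. $\Box$

\section{Proof of the lower bound} \label{s:proof}

We now prove theorem \ref{th:layers}. Let $H$ be a board for $\Lambda(\ell,w)$ of
size $S$ with no $K_h$ minor. We may assume $S\le2^\ell$.

As in \cite{KW}, we test the board on routes and on partitions of the nodes. If
exactly the links of a route $x$ are black, then \short\ wins. Fix a winning
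path $\pi_x$ in $H$ for this colouring. Each of its non-terminal vertices is labelled `black' or
with a link of $x$.

An {\em assignment} $y$ gives a value 0 or 1 to every node of the layers. Put
$y(s)=1$ and $y(t)=0$, and colour a link black when its ends have equal values.
This colouring is won by \cut. A vertex $u$ of $H$ is {\em reached} under $y$ if
a path of black vertices, including $u$, leads to it from the first terminal.
The first terminal is always reached, and the second never is.

For $1\le i\le\ell$, let $\rho_i(x)$ be the partial assignment giving the value 1
to $x_1,\ldots,x_i$ and 0 to $x_{i+1},\ldots,x_\ell$. Under any extension of
$\rho_i(x)$, the only white link of $x$ is $x_ix_{i+1}$.

The plan is to follow a piece of each path $\pi_x$ whose beginning is certain
to be reached and whose end is not. If these pieces seldom meet, the excluded minor
lets us confine many of them to a small part of the board. If they often meet,
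then one piece can be used to reach the middle of another, and this lets us make
the pieces much shorter. Each operation gains a factor $\ell$, and we shall
perform a number of them proportional to $\log\ell$.

\subsection{Stages}

Put $k_0=(\log\ell)/2$, and for $0\le k\le k_0$ put $m_k=\ell/4^k$ and
$\epsilon_k=2^{-3k\ell^2}$.

{\bf Definition} A {\em stage of depth $k$} consists of a partial assignment
$\sigma$, a set $Y$ of assignments, a set $X$ of routes, a set $J$ of {\em frozen}
layers and, for each $x\in X$, a subpath $\gamma_x$ of $\pi_x$ and a set
$I_x\subset\{1,\ldots,\ell\}$ of size $m_k$. These must satisfy four conditions.
\begin{itemize}
\item[(S1)] For $x\in X$, the node $x_j$ is fixed by $\sigma$ if and only if
$j\in J$. Moreover $\rho_i(x)$ agrees with $\sigma$ for every $i\in I_x$.
\item[(S2)] For a vertex $u$ of $H$, a route $x\in X$ and $i\in I_x$, let
\[
\beta(u,x,i)=\Pr(y\in Y\mbox{ and $u$ is not reached under }y),
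\]
where $y$ is a uniform extension of $\sigma\cup\rho_i(x)$. Then $\beta(u,x,i)=0$
at the first vertex of $\gamma_x$, and $\beta(u,x,i)\ge\epsilon_k$ at the last.
\item[(S3)] $\nu(X)\ge\ell^{-12k}$.
\item[(S4)] For each $j\in J$, either (a) the routes of $X$ use at most
$w/\lambda$ nodes of $V_j$, or (b) the routes of $X$ with any given
$x_1,\ldots,x_{j-1}$ use at most $\kappa$ nodes of $V_j$.
\end{itemize}
The {\em cost} of the stage is $UL$, where $U$ is the number of vertices in the
union of the paths $\gamma_x$, and $L$ is the largest number of edges in one of them.

By (S3) the set $X$ is non-empty, and by (S2) the ends of each $\gamma_x$ are
distinct. The cost therefore lies between 1 and $S^2$. Note also that (S4) is
inherited by subsets of $X$.

There is a stage of depth 0: take $\sigma$ and $J$ empty, let $Y$ and $X$ contain all
assignments and all routes, and put $\gamma_x=\pi_x$ and $I_x=\{1,\ldots,\ell\}$.

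\begin{lemma} \label{lm:step}
From a stage of depth $k<k_0$ one can obtain a stage of depth $k+1$ such that
either one more layer is frozen and the cost has not increased, or the same
layers are frozen and the cost has fallen by a factor of at least $\ell$.
\end{lemma}

Proof of theorem \ref{th:layers}, assuming the lemma: apply it $k_0$ times. In the
final stage, one of the alternatives in (S4) holds for at least half of the frozen
layers. Lemma \ref{lm:walk}(i) for alternative (a), or lemma \ref{lm:walk}(ii) applied layer
by layer for alternative (b), gives
\[
\ell^{-12k_0}\le\nu(X)\le(2\kappa/\lambda)^{|J|/2}\le\ell^{-24|J|}.
\]
Hence $|J|\le k_0/2$, and the cost fell by a factor $\ell$ at least $k_0/2$ times.
It follows that $S^2\ge\ell^{k_0/2}$, that is, $S\ge2^{(\log\ell)^2/8}$. $\Box$

The rest of this section proves lemma \ref{lm:step}. Fix a stage of depth $k<k_0$,
write $m=m_k$, which is a multiple of 4, and let $\mu$ be $\nu$ conditioned on $X$.
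In every case the new set of routes will be a subset $X'$ of $X$ with
$\mu(X')\ge\ell^{-12}$, which gives (S3). The new paths will be subpaths of the
old ones, so neither $U$ nor $L$ increases.

\subsection{Removing small probabilities}

We first shrink $Y$, by a closure operation in the spirit of Razborov's method of
approximations \cite{Razborov}. Put $\delta=\epsilon_k2^{-2\ell^2}$. While
there is a triple $(u,x,i)$ with $0<\beta(u,x,i)<\delta$, delete from $Y$ all the
extensions of $\sigma\cup\rho_i(x)$ under which $u$ is not reached. A triple is
treated at most once, since afterwards its $\beta$ is zero. There are at most
$Sw^\ell\ell\le2^{\ell^2+2\ell}$ triples.

Each deletion removes less than a fraction $\delta$ of the extensions of $\sigma$.
Any $\rho_i(x)$ fixes at most $\ell$ further nodes, so each deletion lowers any
value of $\beta$ by at most $2^\ell\delta$. The total decrease is at most
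$2^{\ell^2+3\ell}\delta<\epsilon_k$. From now on we use the reduced set $Y$. Every
value of $\beta$ is now either zero or at least $\delta$. For $i\in I_x$, the value
$\beta(u,x,i)$ is still zero at the first vertex of $\gamma_x$ and positive at the last.

If $\tau$ is a partial assignment agreeing with $\sigma\cup\rho_i(x)$, let
$\beta_\tau(u,x,i)$ be defined like $\beta(u,x,i)$, with $\sigma\cup\tau$ in place of
$\sigma$. Clearly $\beta=0$ implies $\beta_\tau=0$. Now suppose $\beta(u,x,i)>0$,
and let $\tau$ be a random restriction of a set of nodes which are neither on $x$
nor fixed by $\sigma$. Since $\ln(1/\delta)\le\ell^3$, lemma \ref{lm:restrict} gives
\begin{equation}
\Pr\big(\beta_\tau(u,x,i)<\delta/2\big)\le\ell^{-3}. \label{e:robust}
\end{equation}
As $\delta/2\ge\epsilon_{k+1}$, a value of at least $\delta/2$ is enough for (S2)
at the next depth.

\subsection{Freezing a layer}

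Let $x\in X$ and $j\notin J$, and let $x'$ be a random route with law $\mu$. Call
layer $j$ {\em heavy} for $x$ if $\Pr(x'_j=x_j)>\lambda/w$. Call it
{\em predictable} for $x$ if
\[
\Pr(x'_j=x_j\mid x'_1=x_1,\ldots,x'_{j-1}=x_{j-1})>1/\kappa .
\]

{\bf Case 1} For some $j\notin J$ and one of these two properties, the set $X_1$ of
routes for which layer $j$ has that property satisfies $\mu(X_1)\ge1/(8\ell)$.

Then $X_1$ satisfies (S4) at layer $j$: alternative (a) holds if the property is
heaviness, and (b) holds if it is predictability. For each $x\in X_1$ choose a
value $b_x$ and a set $I'_x\subset I_x$ of size $m/4$ such that $\rho_i(x)$
gives $x_j$ the value $b_x$ for every $i\in I'_x$.

Let $\tau$ be a random restriction of the nodes of $V_j$ not fixed by $\sigma$. Say
that $x\in X_1$ {\em survives} if $\tau(x_j)=b_x$ and if, at the last vertex $u$ of
$\gamma_x$, we have $\beta_\tau(u,x,i)\ge\delta/2$ for all $i\in I'_x$. Given that
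$\tau(x_j)=b_x$, the rest of $\tau$ is a random restriction of nodes not on $x$. By
(\ref{e:robust}), $x$ survives with probability at least
$(\theta/2)(1-\ell^{-2})\ge\theta/4$. Fix $\tau$ so that the set $X'$ of survivors has
$\mu(X')\ge\theta/(32\ell)\ge\ell^{-12}$.

The new stage consists of $\sigma\cup\tau$, $Y$, $X'$, $J\cup\{j\}$, the same paths
and the sets $I'_x$. This settles case 1.

\subsection{Cores}

Suppose from now on that case 1 does not hold. Let $X^\circ$ be the set of routes
in $X$ for which no unfrozen layer is heavy or predictable. Then
$\mu(X^\circ)\ge1-2\ell/(8\ell)=3/4$. If $T$ is a set of $r\ge1$ nodes in distinct
unfrozen layers, we have
\begin{equation}
\mu(x\in X^\circ\mbox{ and $x$ contains }T)\le(\lambda/w)\,\kappa^{1-r}.
\label{e:spread}
\end{equation}
To see this, expose $x$ one layer at a time. The event that $x$ contains the
first node of $T$ and that this layer is not heavy has probability at most $\lambda/w$.
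For each later node of $T$, the event that $x$ contains it and that its layer is not
predictable has probability at most $1/\kappa$, given all the earlier layers.

For $x\in X^\circ$ and a vertex $u$ of $\gamma_x$, put
\[
z_x(u)=\{i\in I_x:\beta(u,x,i)=0\}.
\]
This set is $I_x$ at the first vertex and empty at the last. Let $u'$ follow $u$
on $\gamma_x$. Unless $u'$ is labelled $x_ix_{i+1}$, it is black under every
extension of $\rho_i(x)$, and so is reached whenever $u$ is. Therefore $z_x$
{\em loses at most one element at each step}. (It may gain any number.)

{\bf Definition} The {\em core} $D_x$ is the subpath of $\gamma_x$ that starts at
the last vertex with $|z_x|\ge m/2$ and ends at the first later vertex with
$|z_x|\le m/4$.

Since at most one element is lost at each step, $|z_x|$ equals $m/2$ at the start
of the core and $m/4$ at its end, and
\begin{equation}
1\le m/4\le|z_x(u)|\le m/2\qquad\mbox{for every $u$ on }D_x. \label{e:core}
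\end{equation}

Let $F_x$ be the set of routes $x'\in X^\circ$ for which $D_{x'}$ meets $D_x$. Put
\[
p=\ell\kappa\lambda/w=\ell^{74}/w,
\]
and call $x\in X^\circ$ {\em crowded} if $\mu(F_x)\ge p$.

\subsection{Cores that often meet}

{\bf Case 2} The crowded routes have $\mu$-measure at least $1/4$.

Let $\tau$ be a random restriction of all the nodes in unfrozen layers that are not
fixed by $\sigma$. Fix a crowded route $x$. For each $x'\in F_x$ choose a vertex
$u(x')$ common to $D_x$ and $D_{x'}$, and an index $i(x')\in z_{x'}(u(x'))$.
Such an index exists by (\ref{e:core}). Let $E_{x'}$ be the event that
$\sigma\cup\tau$ extends $\rho_{i(x')}(x')$. When $E_{x'}$ occurs, $u(x')$ is reached
under every $y\in Y$ that extends $\sigma\cup\tau$.

We first show that some $E_{x'}$ is likely to occur. By (S1), each has probability
$q=(\theta/2)^{\ell-|J|}$. If $x'$ and $x''$ have $a$ common nodes in unfrozen
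layers, then $\Pr(E_{x'}\cap E_{x''})\le q^2(2/\theta)^a$. The random variable
\[
Z=\frac{1}{q\,\mu(F_x)}\sum_{x'\in F_x}\mu(x')\,{\bf 1}_{E_{x'}}
\]
has mean 1. A given route $x'$ contains at most $\ell^a$ sets of $a$ nodes. So by
(\ref{e:spread}), the routes $x''\in F_x$ having exactly $a\ge1$ nodes of unfrozen
layers in common with $x'$ make up at most a fraction
$\ell^a\lambda\kappa^{1-a}/(wp)$ of the measure of $F_x$. Hence
\[
\mathbb{E}Z^2\le1+\frac{\kappa\lambda}{wp}\sum_{a\ge1}
\left(\frac{2\ell}{\theta\kappa}\right)^a
=1+\frac1\ell\sum_{a\ge1}\left(\frac2\ell\right)^a\le1+\frac1\ell .
\]
By Chebyshev's inequality, $\Pr(Z=0)\le1/\ell$.

When $\tau$ fixes no node of $x$, call a vertex $u$ of $D_x$ {\em spoiled} if
$\beta_\tau(u,x,i)<\delta/2$ for some $i\in I_x\m z_x(u)$. Consider three conditions:
\begin{itemize}
\item[(i)] $\tau$ fixes no node of $x$;
\item[(ii)] $E_{x'}$ occurs for some $x'\in F_x$;
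\item[(iii)] the last vertex of $D_x$ is not spoiled, and at most $L/\ell$
vertices of $D_x$ are spoiled.
\end{itemize}
Condition (i) fails with probability at most $\ell\theta$, and (ii) with
probability at most $1/\ell$. Given (i), each vertex is spoiled with probability
at most $\ell^{-2}$, by (\ref{e:robust}). The core has at most $L+1\le2L$
vertices, so by Markov's inequality (iii) then fails with probability at most
$\ell^{-2}+2/\ell$. Thus all three hold with probability at least $1/2$. Fix
$\tau$ so that they hold for a set $X'$ of crowded routes with $\mu(X')\ge1/8$.

For $x\in X'$, take $x'$ as in (ii) and put $u=u(x')$. Then $\beta_\tau(u,x,i)=0$
for {\em every} $i\in I_x$. By (\ref{e:core}), $u$ is spoiled. Let $u^*$ be the
first vertex after $u$ on $D_x$ that is not spoiled, which exists by (iii), and
let $\gamma'_x$ be the subpath from $u$ to $u^*$. Each of its edges leaves a
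different spoiled vertex, so it has at most $L/\ell$ edges. By (\ref{e:core}) we
can choose $I'_x\subset I_x\m z_x(u^*)$ of size $m/4$, and then
$\beta_\tau(u^*,x,i)\ge\delta/2$ for all $i\in I'_x$.

The new stage consists of $\sigma\cup\tau$, $Y$, $X'$, $J$, the paths $\gamma'_x$
and the sets $I'_x$. Condition (S1) follows from (i), and (S2) has just been
checked. The length $L$ has fallen by a factor of at least $\ell$, which settles case 2.

\subsection{Cores that seldom meet}

{\bf Case 3} The crowded routes have $\mu$-measure less than $1/4$.

The other routes of $X^\circ$ then have measure at least $1/2$. Consider the family
of their cores, giving $D_x$ the weight $\mu(x)\ge\nu(x)>2^{-\ell^2}$. This family
and all its subfamilies satisfy the hypotheses of lemma \ref{lm:separate}, and
$h^2p\le\ell^{-6}$.

Apply that lemma to every component of weight greater than $1/(8\ell)$, and
repeat until there is no such component. This takes at most $\log(8\ell)$
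rounds. Each round treats at most $8\ell$ components, of total weight at most 1.
The total weight removed is therefore at most
\[
\log(8\ell)\,\big(1/\ell+24h^2\ell^4p\big)\le1/4 .
\]
Weight at least $1/4$ remains, in components of weight at most $1/(8\ell)$. By
collecting components greedily we can form $\ell$ disjoint groups, each of weight
between $1/(8\ell)$ and $1/(4\ell)$. Cores in different groups share no vertex,
so the cores in some group cover at most $U/\ell$ vertices. Let $X'$ be the set of
routes of that group.

For $x\in X'$ put $\gamma'_x=D_x$. Let $I'_x$ consist of $m/4$ indices that belong
to $z_x$ at the start of the core and not at its end. They exist because these two
sets have sizes $m/2$ and $m/4$. For such an index, $\beta$ is zero at the start and at least
$\delta$ at the end. Keeping $\sigma$, $Y$ and $J$, we obtain a stage in which $U$
has fallen by a factor of at least $\ell$. This completes the proof of lemma
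\ref{lm:step}, and with it that of theorem \ref{th:layers}. $\Box$

\section{Graphs of degree three and expanders} \label{s:cubic}

If some of the vertices or links of a game are given permanent colours, then a
board for the original game becomes a board for the restricted game when the
corresponding labels are replaced by `black' or `white'. The graph of the board
does not change. We use this observation three times.

Let $n$ be large. For each power $\ell$ of 4 with $\log n\le\ell\le n^{1/206}$, put
$w_\ell=\lfloor n/\ell^{125}\rfloor$, so that $\ell^{80}\le w_\ell\le2^\ell$. Let
$\Lambda_n$ be the union of the networks $\Lambda(\ell,w_\ell)$, which share their
terminals and are otherwise disjoint. The network $\Lambda(\ell,w_\ell)$ has at
most $4n/\ell^2$ links, so $\Lambda_n$ has at most $8n/\log^2n$ links.

\begin{lemma} \label{lm:union}
There is a constant $c>0$ such that, for large $n$ and $1\le h\le\sqrt n$, every
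board for the switching game on $\Lambda_n$ with no $K_h$ minor has size at least
$2^{c\log^2(n/h^2)}$.
\end{lemma}

Proof: put $Q=n/h^2$ and $c=1/(8\cdot412^2)$. Suppose first that
$Q\ge(4\log n)^{206}$. Let $\ell$ be the largest power of 4 with $\ell^{206}\le Q$.
Then $\log n\le\ell\le n^{1/206}$ and $w_\ell\ge h^2\ell^{80}$, and also
$\log\ell\ge(\log Q)/412$. Colour white all the links outside
$\Lambda(\ell,w_\ell)$ and apply theorem \ref{th:layers}.

If $Q<(4\log n)^{206}$, the claimed bound is less than $\sqrt n$. Each link at $s$
is needed by \short\ when exactly one route through it is black, so each must
occur as a label. The smallest $\ell$ in the construction is less than $4\log n$,
and it alone contributes $w_\ell\ge\sqrt n$ such links. $\Box$

Proof of theorem \ref{th:main}: form $G_n$ from $\Lambda_n$ as follows. Replace
each node $v$ by a path having one vertex for each link at $v$. Replace each link
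$ab$ by a vertex adjacent to the two corresponding vertices on the paths of $a$
and $b$. As terminals take one vertex on the path of $s$ and one on the path of
$t$. The graph has maximum degree three and at most $24n/\log^2n\le n$ vertices.
When all the path vertices are coloured black, its Shannon game is the switching
game on $\Lambda_n$. Now apply lemma \ref{lm:union}. $\Box$

The obstruction is not confined to specially built graphs. A network is an
{\em $\alpha$-expander} if at least $\alpha|A|$ links leave every set $A$ containing
at most half of the nodes.

\begin{theorem} \label{th:expander}
Fix $0<\alpha<1$ and $\Delta$, and let $n$ be sufficiently large. In every
$\alpha$-expander with $n$ nodes and maximum degree at most $\Delta$, one can choose
two terminals so that, for all $1\le h\le\sqrt n$, every board for the
switching game with no $K_h$ minor has size at least $2^{c\log^2(n/h^2)}$.
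\end{theorem}

Proof: Chuzhoy and Nimavat \cite[theorem 1.1]{CN} proved that there is a constant
$c'=c'(\alpha,\Delta)>0$ such that the expander contains as a minor every graph with
at most $c'n/\log n$ vertices and edges in total. (They report an independent proof
by Krivelevich and Nenadov.) For large $n$ it therefore contains $\Lambda_n$ as a
minor. Choose the terminals in the two sets that are contracted to $s$ and $t$.
Colour the contracted links black, keep one link to represent each link of
$\Lambda_n$, and colour the others white. What remains is the switching game on
$\Lambda_n$, and lemma \ref{lm:union} applies. $\Box$

\subsection{Discussion}

In circuit complexity the labels of a monotone switching network, or of a monotone
nondeterministic branching program, are usually placed on edges. Subdividing the
edges turns such a network into a board. This changes neither the genus nor, for
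$h\ge4$, the absence of a $K_h$ minor. Lemma \ref{lm:union} thus shows that every
polynomial-size monotone network for connectivity in $\Lambda_n$ has a clique minor
of order $\sqrt n\,2^{-O(\sqrt{\log n})}$, and hence genus $n^{1-o(1)}$.

The bound concerns the winning sets of a game, and is unrelated to the difficulty
of playing it well. Indeed the switching game on $\Lambda_n$ is solved in polynomial
time by Lehman's theory \cite{Lehman}. Nor does the bound apply to transformations
which preserve only the winner under best play, such as the filling in of captured
sets \cite{BHJR,Steane} or the reduction showing that Hex is PSPACE-complete
\cite{Reisch}.

\section{Conclusion}

We have determined, up to a constant factor in the exponent, the worst-case size
of an exact copy of a Shannon game on a board of restricted topology. For games on
$n$ vertices it is $n^{\Theta(\log n)}$, whether the board has to be a Hex board,
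to have genus at most $n^{1-\epsilon}$, or only to exclude a clique minor of order
$n^{1/2-\epsilon}$. The lower bound holds for games of maximum degree three, for
which these exponents are optimal. The new step in the proof is the choice between
two ways of making progress: cores that seldom meet can be separated, and cores
that often meet can be shortened. We have not proved a matching upper bound in the
remaining range $h=n^{1/2-o(1)}$.

\section*{Appendix: two-sided boards}

Call an undirected graph $H$ with terminals $s,t$ {\em two-sided} if two further
vertices $s',t'$, regarded as white, can be attached to it so that every complete
colouring of $H$ contains exactly one of the following: a black path from $s$ to
$t$, or a white path from $s'$ to $t'$. This is the property considered in
\cite{Steane}.

We use the two-paths theorem \cite{Seymour,Thomassen}, in the form given by Thomassen.
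Suppose a graph has no two disjoint paths joining $s$ to $t$ and $s'$ to $t'$, and is
edge-maximal with this property. Then it is obtained from a plane graph with outer
cycle $s,s',t,t'$ and triangular inner faces by adding, for each inner face, a
possibly empty clique joined to the three vertices of that face. The following is a
direct consequence.

\begin{lemma}
A two-sided graph can be made planar, with its terminals on the outer face, by
adding dead edges and deleting dead vertices.
\end{lemma}

Proof: after $s',t'$ are attached there are no two disjoint paths as above, since
otherwise we could colour one black and the other white. Add edges until the graph is
maximal with this property. In any complete colouring the former winner still has
a path, and the other player still cannot have one. Thus no winner has changed, and
the edges added within $H$ are dead. A black path which enters one of the added cliques
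does so from the corresponding triangle and returns to it, so it can be
shortened to avoid the clique. The vertices of these cliques are therefore dead.
Deleting them, and $s',t'$, leaves the required plane graph. $\Box$

In particular, a two-sided board for any game can be replaced by a planar board that is no
larger. Hex boards are two-sided, so by theorems \ref{th:hex} and \ref{th:main} the
smallest two-sided board for $G_n$ has size $n^{\Theta(\log n)}$.

\end{document}
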